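# Calibrated "Self-Wiener" Filtering: Deconvolution of Deterministic Signals with a Sharp Oracle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a deterministic signal from its noisy convolution with a known filter. The "Self-Wiener" (SW) iteration of Weiss and Nadler converges to one fixed thresholding rule, whose Mean Squared Error (MSE) is never below a constant fraction of that of inverse filtering. We generalize the iteration, find its limit, and calibrate its noise term from the data. Let $R$ be the MSE of an oracle that knows the signal and selects the best monotone shrinkage rule, in units of the largest effective noise variance. Under Gaussian noise, the calibrated filter has MSE at most $R+C\sqrt{1+R}\,\log(2+R)$. The constant $C$ does not depend on the signal, its length, the channel or the noise spectrum. We also prove that no estimator achieves a remainder of smaller order in $R$. In particular, the filter asymptotically matches or beats SW for every signal, and gains an unbounded factor for sparse spectra.

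## I. Introduction

Inverting a known system amplifies the noise at its output, so a deconvolution method must decide how strongly to attenuate each frequency. For a deterministic input, the best attenuation depends on the unknown signal. Weiss and Nadler [1] substitute the current estimate into this unrealizable Wiener-like filter, and iterate. Their main theorem states that the iteration, started from the Least-Squares (LS) estimate, converges to an explicit thresholding operator. The same limit appears in Hemmerle's work on generalized ridge regression [2].

The MSE of this operator is approximated in [1] at low and at high Signal-to-Noise Ratio (SNR). The operator does not track the oracle, however. Every empty frequency retains about $4.6\%$ of its amplified noise, while the oracle retains none. The recent generalized SW (GSW) filter [3] makes the threshold adjustable, but leaves its choice to the user and keeps the shape of the shrinkage fixed.

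Learning a shrinkage rule from the data is a compound decision problem [4]. For $n$ real Gaussian observations of unit variance, the closest guarantees are the following.

- Universal thresholding is within a factor of order $\log n$ of the ideal diagonal filter, up to one noise variance [5].
- The best soft threshold can be learned [6]. Jiang and Zhang [7] attain its risk with ratio tending to one, from very small risks up to $o(n)$.
- Empirical Bayes methods compete with all separable rules [8], [9]. In [9, Theorem 1], the ratio tends to one if the means are $O(\sqrt{\log n})$ and the total oracle risk is of larger order than $(\log n)^5$. Larger means require a larger oracle risk.
- Finer logarithmic remainders are now known for bounded means, whether random [10] or deterministic [11].

The results in the last two items concern a larger class of rules than ours, and are stronger for bounded, dense signals. Their remainders grow with $n$, and they restrict the size of the signal.

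We extend the main theorem of [1] to a family of iterations, and choose a data-driven member whose limit satisfies

$$
\mathrm{MSE}\le R+C\sqrt{1+R}\,\log(2+R).
$$

Here $R$ is the MSE of the best monotone shrinkage rule for the true signal, so it is at most the MSE of SW and of optimally tuned GSW. Nothing is assumed about sparsity, amplitudes or the conditioning of the channel. A lower bound shows that $\sqrt R\log R$ is the optimal order. To our knowledge, both bounds are new even for a flat channel.

Several ingredients are borrowed. Adding a correction to the iterated Wiener filter is an idea of Hiller and Chin [12]. Our risk identity combines Robbins' compound principle [4] with Tweedie's formula [13]. Estimated risks are minimized over shrinkage rules in [6], [14], and very sparse signals receive separate treatment in the hybrid schemes of [6], [15]. Our initial rule has the form of a local false discovery rate [16].

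Section II sets up the model and Section III describes the oracle. The estimator is constructed in Section IV and analyzed in Section V. Section VI concludes, and the longer proofs are in the appendices.

## II. Problem Formulation

After a unitary Discrete Fourier Transform of length $N$, the circular convolution model of [1] reads

$$
Y[k]=H[k]X[k]+V[k],\qquad k\in\mathcal K .
$$

The response $H[k]\ne0$ and the noise spectrum $S_v[k]>0$ are known, and $X[k]\in\mathbb C$ is arbitrary. We assume that the $V[k]\sim\mathcal{CN}(0,S_v[k])$ are independent.

For real signals in circularly stationary Gaussian noise, this holds exactly with $\mathcal K=\{1\le k<N/2\}$. The conjugate frequencies double every MSE below. The frequencies $0$ and $N/2$ can be estimated by LS, each at the cost of its own effective noise variance.

Let $\widehat X_{\rm LS}[k]=Y[k]/H[k]$, and define

$$
\sigma_k^2=\frac{S_v[k]}{|H[k]|^2},\qquad \sigma_*^2=\max_k\sigma_k^2,\qquad w_k=\frac{\sigma_k^2}{\sigma_*^2},\qquad T=\sum_k w_k\ge1 .
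$$

Write $Z_k=Y[k]/\sqrt{S_v[k]}=\eta_k+\xi_k$ with $\xi_k\sim\mathcal{CN}(0,1)$. Put $U_k=|Z_k|^2$, and let $s_k=|\eta_k|^2$ be the output SNR. Errors are measured in units of $\sigma_*^2$:

$$
\mathrm{MSE}=\sigma_*^{-2}\sum_k\mathbb E\big|\widehat X[k]-X[k]\big|^2 .
$$

Thus LS has MSE $T$, which is the effective number of frequencies. The unrealizable Wiener-like filter of [1] has MSE

$$
M=\sum_k w_k\frac{s_k}{1+s_k}.
$$

Throughout, $C$ denotes a universal positive constant that may change between occurrences. The symbol $\asymp$ denotes equality up to such constants.

## III. The Optimal Monotone Solution

An *attenuation* is a measurable function $h:[0,\infty)\to[0,1]$. It defines the estimator $(1-h(U_k))\widehat X_{\rm LS}[k]$. For an interval $I$ of power levels, let

$$
\mathcal L_I(h)=\sum_{k:\,U_k\in I}w_k\,|\xi_k-h(U_k)Z_k|^2 .
$$

For fixed $h$, set $\mathcal R_I(h)=\mathbb E\mathcal L_I(h)$. The MSE is $\mathcal R(h)=\mathcal R_{[0,\infty)}(h)$, and our benchmark is

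$$
R=\inf\{\mathcal R(h):\ h\text{ is a nonincreasing attenuation}\}\le T .
$$

The class includes LS, constant gains, SW, GSW, and soft and hard thresholding of $Z_k$ at every level.

Let $\zeta=\sqrt u-\sqrt s\,e^{i\phi}$, and let $\langle\cdot\rangle$ denote the average over $\phi\in[0,2\pi)$. At SNR $s$, the density of $U_k$ is

$$
f_s(u)=\big\langle e^{-|\zeta|^2}\big\rangle=e^{-u-s}I_0(2\sqrt{su})=e^{-u-s}\sum_{j\ge0}\frac{(su)^j}{(j!)^2}. \tag{1}
$$

In these polar coordinates, $|\xi_k|=|\zeta|$ and $\Re(\bar Z_k\xi_k)=\sqrt u\,\Re\zeta$. Also $\sqrt u f_s'(u)=-\langle\Re\zeta\,e^{-|\zeta|^2}\rangle$. Setting $f=\sum_kw_kf_{s_k}$ and expanding the square gives

$$
\mathcal R_I(h)=\mathcal R_I(0)+\int_I\big(h^2f+2hf'\big)\,u\,du. \tag{2}
$$

The integrand is minimized over $[0,1]$ by $h^\circ$, the function $-f'/f$ clipped to $[0,1]$.

The quantity $-uf'(u)/f(u)$ is the weighted mean of $\Re(\bar Z_k\xi_k)$ among frequencies observed at level $u$. It is the part of their power that is due to noise. Its average over all levels is $1$, the value that SW uses at every level. We will estimate it instead.

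## IV. Calibrated "Self-Wiener" Filtering

### A. The Iteration and Its Limit

Fix $\theta\in[0,1]$ and noise factors $q_k\ge0$, which may depend on the data. Start from $G^{(0)}=1$, write $\widehat X^{(t)}[k]=G^{(t)}\widehat X_{\rm LS}[k]$, and iterate

$$
G^{(t+1)}=\frac{S^{(t)}}{S^{(t)}+q_k\sigma_k^2},\qquad 
S^{(t)}=\big|\widehat X^{(t)}[k]\big|^2+\theta\,q_k\sigma_k^2\,G^{(t)} . \tag{3}
$$

The term with $\theta$ adds part of the nominal Wiener error variance to the estimated signal power.

**Theorem 1.** *Let $U_k>0$ and $\beta=q_k/U_k$. The gains $G^{(t)}$ are nonincreasing, and $\widehat X^{(t)}[k]$ converges to*

$$
\widehat X_{\rm LS}[k]\cdot
\begin{cases}
\frac12\Big(1-\theta\beta+\sqrt{(1+\theta\beta)^2-4\beta}\Big), & |Z_k|\ge(1+\sqrt{1-\theta})\sqrt{q_k},\\[1mm]
0,&\text{otherwise.}
\end{cases} \tag{4}
$$

The case $\theta=0$, $q_k=1$ is Theorem 1 of [1].

*Proof of Theorem 1:* The case $\beta=0$ is immediate. Otherwise, (3) iterates the map $G\mapsto1-\beta/(G^2+\theta\beta G+\beta)$. This map is continuous and increasing on $[0,1]$, fixes $0$, and sends $1$ below $1$. The iterates therefore decrease to its largest fixed point.

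The positive fixed points are the positive roots of
$$G^2-(1-\theta\beta)G+(1-\theta)\beta=0.$$
If $1-\theta\beta<2\sqrt{(1-\theta)\beta}$, there are none. Otherwise, the larger root is nonnegative and is given by the first line of (4). With $\gamma=\sqrt{1-\theta}$, the latter case reads $\big((1+\gamma)\sqrt\beta-1\big)\big((1-\gamma)\sqrt\beta+1\big)\le0$, which is the stated threshold. ∎

Our *calibrated SW* (CSW) estimator takes $\theta=1$ and $q_k=U_k\hat h(U_k)$, with the attenuation $\hat h$ defined next. By Theorem 1,

$$
\widehat X_{\rm csw}[k]=\big(1-\hat h(U_k)\big)\,\widehat X_{\rm LS}[k]. \tag{5}
$$

### B. Data-Driven Calibration

If $T<16$, set $\hat h=0$. Otherwise, define

$$
L=\log T,\quad \ell=\log L,\quad m=\lceil\ell^2\rceil,\quad \kappa=6\sqrt{\ell/L},\quad r_\pm=\sqrt L\pm\frac m{2\sqrt L},\quad a_\pm=r_\pm^2 .
$$

The function $b(u)=Te^{-u}$ equals $f$ when there is no signal. It crosses $1$ inside the interval $J=[a_-,a_+)$, which has length $2m$.

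*Initial rule.* We estimate the signal's contribution to $f$ on $J$ from the observations just above $J$. Let

$$
W(x)=\sum_kw_k\mathbf 1\{0\le\kappa(U_k-a_+)\le x\},\qquad 
x(c)=\begin{cases}1/c,&c\ge1,\\ 1+\log(1/c),&0<c<1.\end{cases}
$$

With $\sup\emptyset=0$, set

$$
\hat c=\sup\{c>0:\ W(x(c))\ge\max(c,1)\},\qquad \hat d=\frac{1+\lfloor L\kappa\hat c^{\,2}\rfloor}{L}. \tag{6}
$$

If the inequality in (6) holds at some $c$, it holds at every smaller $c$. The initial attenuation $h^{(0)}$ equals $1$ below $J$, equals $b/(b+\hat d)$ on $J$, and equals $0$ above $J$.

*Refinement of a pool.* A *pool* with parameters $B\ge1$ and $D\in\mathbb N$ is an interval $I=[\rho^2,(\rho+1/B)^2)$ with $\rho\ge0$. Denote its length by $\Delta$. An attenuation is *feasible* on $I$ if $\sqrt u\,h(u)\le B$ there.

Let $P_j$ be the Legendre polynomials transported to $I$. They satisfy $|P_j|\le1$, $|P_j'|\le j(j+1)/\Delta$ and $\int_IP_j^2=\Delta/(2j+1)$. Define

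$$
\hat f=\sum_{j=0}^D\frac{2j+1}{\Delta}\Big\lfloor\sum_{k:\,U_k\in I}w_kP_j(U_k)\Big\rfloor P_j,\qquad 
\widehat{\mathcal R}_I(h)=\int_I\big(h^2\hat f+2h\hat f'\big)u\,du. \tag{7}
$$

Let $\hat h_I(u)$ be the smallest feasible value that minimizes the last integrand. Where $\hat f>0$, it is $-\hat f'/\hat f$ clipped to the feasible range. Replace the current attenuation $h$ by $\hat h_I$ on $I$ if and only if

$$
\widehat{\mathcal R}_I(h)-\widehat{\mathcal R}_I(\hat h_I)>B^2D^{11}. \tag{8}
$$

We obtain $\hat h$ from $h^{(0)}$ by three passes, each over consecutive pools:

| Pass | First $\rho$ | $B$ | $D$ | Number of pools |
|---|---|---|---|---|
| 1 | $r_-$ | $2\sqrt L$ | $m^2$ | $2m$ |
| 2 | $r_+$ | $m$ | $m$ | $\lceil mL^{30}\rceil$ |
| 3 | $0$ | $\lceil16L\rceil$ | $\lceil16L\rceil$ | $\lceil T\rceil$ |

Pass 1 covers exactly $J$. Since $m\le2L$ and $r_+\le2\sqrt L$, the input of every refinement is feasible.

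## V. MSE Analysis of the Proposed Estimator

### A. The Optimality Gap

Write $\psi(R)=\sqrt{1+R}\,\log(2+R)$. Our main result is proved in Appendix A.

**Theorem 2.** *There is a universal constant $C$ such that, for every $\mathcal K$, $H$, $S_v$ and $X$, the estimator (5) satisfies*

$$
\mathrm{MSE}_{\rm csw}\le R+C\,\psi(R).
$$

Hence $\mathrm{MSE}_{\rm csw}\le(1+o(1))R$ whenever $R\to\infty$, however slowly $R$ grows compared with $N$. The next theorem, proved in Appendix B, shows that the order of the remainder cannot be reduced.

**Theorem 3.** *Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing. Suppose that for $H\equiv S_v\equiv1$ and every number of frequencies, some estimator, of any form, has $\mathrm{MSE}\le R+\Psi(R)$ for all $X$. Then $\Psi(x)\ge\sqrt x\log x/C$ for all sufficiently large $x$.*

### B. Comparison to the SW Estimator

**Corollary 1.** *For every signal, channel and noise spectrum, $\mathrm{MSE}_{\rm sw}\ge T/C$, whereas*

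$$
\mathrm{MSE}_{\rm csw}\le\Big(1+\frac{C\log(1+T)}{\sqrt T}\Big)\mathrm{MSE}_{\rm sw},\qquad 
\mathrm{MSE}_{\rm csw}\le C\Big(1+M\log\frac{eT}{M}\Big).
$$

*The term containing $M$ is read as $0$ when $M=0$.*

*Proof:* The normalized risk of SW at one frequency is continuous in $s$ and positive at $s=0$. By (11) below, it is also at least $\min(s,1)/C$. So it is bounded away from zero, and $\mathrm{MSE}_{\rm sw}\ge T/C$. The first bound follows from Theorem 2 and $R\le\min(T,\mathrm{MSE}_{\rm sw})$.

For the second, let $\Pi$ be the projection onto the disc of radius $\sqrt\tau$. Soft thresholding has error $\xi-\Pi(\eta+\xi)$. Its modulus is at most $|\xi|+\sqrt\tau$, and also at most $(|\xi|-\sqrt\tau)_++|\eta|$. The risk is therefore at most

$$
\min(2+2\tau,\ 2e^{-\tau}+2s)\le2e^{-\tau}+(2\tau+4)\frac s{1+s}.
$$

Taking $\tau=\log(T/M)$ gives $R\le M(6+2\log(T/M))$. If $M=0$, then $R=0$. Now apply Theorem 2. ∎

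For example, take a flat channel with white noise and a signal occupying $j\ge1$ frequencies. SW has MSE of order $N$, while CSW has MSE $O(j\log(eN/j))$.

If a few frequencies make $\sigma_*^2$ very large, the estimator can be applied separately to the bands of any fixed partition of $\mathcal K$. Theorem 2 then holds in each band, with its own oracle and its own $\sigma_*^2$.

## VI. Conclusion

With a calibrated noise term, the Self-Wiener iteration competes with every monotone shrinkage rule, for every deterministic signal and every known channel. Its excess MSE is at most of order $\sqrt R\log R$ for large $R$, and no bound in terms of $R$ alone can have a smaller order.

The result determines this order only. The exponents in the calibration were chosen to keep the proof short, the resulting constant is very large, and we make no claim of gains at practical block lengths. The analysis also uses independence across frequencies, which the per-frequency analysis of [1] does not need.

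## Appendix A: Proof of Theorem 2

We always have $\sqrt u\,\hat h(u)\le\lceil16\log T\rceil$. So $\mathrm{MSE}_{\rm csw}$ is bounded when $T$ is bounded, and we may assume that $T$ exceeds a large universal constant. Note that $e^m$ outgrows every power of $L$, while every power of $m$ is $L^{o(1)}$. Write $\nu(I)=\int_If$.

We use Bernstein's inequality in the following form. A sum of independent terms bounded by $\beta$ in absolute value, with total variance at most $v$, is within $C(\sqrt{vt}+\beta t)$ of its mean with probability at least $1-2e^{-t}$.

We also use $I_0(z)\asymp e^z/\sqrt{1+z}$ for $z\ge0$, and $I_1(z)/I_0(z)=1+O(1/z)$ as $z\to\infty$ [17, 9.7.1]. The first estimate gives

$$
f_s(r^2)\asymp\frac{e^{-(r-\sqrt s)^2}}{\sqrt{1+r\sqrt s}},\qquad r\ge0. \tag{9}
$$

By (1), $f_s+f_s'=e^{-u-s}\sum_{j\ge1}s^ju^{j-1}/(j!(j-1)!)$. Termwise comparison of the series yields

$$
0\le f_s+f_s'\le\min(s,\,1,\,sf_s),\qquad |f_s-e^{-u}|\le s\,(uf_s+e^{-u}). \tag{10}
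$$

The proof rests on three lemmas. The first shows that a monotone rule gains little at high levels.

**Lemma 1.** *We have $M\le CR$. Moreover, $h^\circ_a=h^\circ\mathbf 1_{[0,a)}$ satisfies*

*(a) $\mathcal R(h^\circ_a)\le R+2af(a)+\nu([a,\infty))/a$ for $a>0$;*

*(b) $\mathcal R(h^\circ_a)\le R+C(1+R)/(\sqrt a-\sqrt L-1)^2$ for $\sqrt a>\sqrt L+1$.*

*Proof of Lemma 1:* By rotation, take $\eta=\sqrt s$. Every real multiple of $Z$ is at distance at least $\sqrt s\,|\Im\xi|/|Z|$ from $\eta$. Restricting to the event $\{|\xi|\le1,\ |\Im\xi|\ge1/2\}$ gives, for every $h$,

$$
\mathbb E|(1-h(U))Z-\eta|^2\ge\min(s,1)/C. \tag{11}
$$

Thus $M\le CR$.

Let $h$ be nonincreasing, and let $e_h$ be the integrand in (2). Then $e_{h^\circ}\le\min(0,e_h)$. Integration by parts and $dh\le0$ give

$$
-\int_a^\infty e_h\le2af(a)+\int_a^\infty(2h-h^2u)f\le2af(a)+\frac{\nu([a,\infty))}a .
$$

Since $\int_0^ae_{h^\circ}\le\int_0^ae_h$, part (a) follows.

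For (b), put $r_0=\sqrt L+1$ and $K=\sqrt a-r_0$. Let $\omega=\min\{1,(\sqrt u-r_0)_+/K\}$ and $y=\omega\sqrt u$. Then $y$ vanishes on $[0,r_0^2]$, and $0\le y'\le1/K$. The same integration by parts gives

$$
-\int\omega^2e_h\le\int(4hyy'-h^2y^2)f\le4\int(y')^2f\le\frac{4\nu([r_0^2,\infty))}{K^2}.
$$

Also $\int_0^ae_{h^\circ}\le\int(1-\omega^2)e_{h^\circ}\le\int(1-\omega^2)e_h$. Finally, $\Pr(U_k\ge r_0^2)\le1/T$ when $s_k\le1$, and the other frequencies have total weight at most $2M$. Hence $\nu([r_0^2,\infty))\le1+2M$, which proves (b). ∎

The second lemma shows that a refinement does almost no harm, and brings the risk in its pool close to the minimum. Define

$$
f^B(u)=\sum_kw_k\big\langle(1+|\zeta_k|^2)\,e^{-|\zeta_k|^2}\,\mathbf 1\{|\zeta_k|>B\}\big\rangle,\qquad \zeta_k=\sqrt u-\sqrt{s_k}\,e^{i\phi}.
$$

**Lemma 2.** *Let $I$ be a pool whose parameter $D$ exceeds a universal constant. Let $\tilde h$ be a feasible, data-dependent input. Assume:*

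*(H1) $\nu(I)\le e^{D/8}$;*

*(H2) $\Delta\sup_If^B\le e^{-D/2}$;*

*(H3) with probability at least $1-e^{-D/2}$, the restriction of $\tilde h$ to $I$ lies in a deterministic set of at most $e^{D^2}$ feasible functions.*

*Then the output $h^+$ of the refinement satisfies*

$$
\mathbb E\mathcal L_I(h^+)\le\mathbb E\mathcal L_I(\tilde h)+CB^2e^{-D/8}, \tag{12}
$$

$$
\mathbb E\mathcal L_I(h^+)\le\mathcal R_I(h^\circ)+CB^2D^{11}. \tag{13}
$$

*Proof of Lemma 2:* Write $\nu=\nu(I)$. Let $\bar u$ be the right endpoint of $I$, so that $\sqrt{\bar u}\le B\Delta\le2\sqrt{\bar u}$.

Let $h^\bullet=\min(h^\circ,B/\sqrt u)$, which minimizes the integrand of (2) over feasible values. For feasible $h$, put

$$
\mathcal E(h)=\mathcal R_I(h)-\mathcal R_I(h^\bullet),\qquad \delta=\sqrt u\,(h-h^\bullet).
$$

Then $|\delta|\le B$. Since $h^\bullet$ minimizes a quadratic over an interval, $\|\delta\|^2:=\int_I\delta^2f\le\mathcal E(h)$.

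The quantity $\tau=-\sqrt uf'/f$ is a weighted average of $\Re\zeta_k$. Jensen's inequality and (H2) therefore give

$$
\mathcal R_I(h^\bullet)-\mathcal R_I(h^\circ)\le\int_I(\tau-B)_+^2f\le\int_If^B\le1. \tag{14}
$$

*Step 1: polynomial approximation.* Let $F$ be the part of $f$ contributed by frequencies with $|\sqrt{s_k}-\sqrt{\bar u}|\le B+1$. All other frequencies have $|\zeta_k|>B$ on $I$. By (H2), $0\le f-F\le1/\Delta$ and $\sqrt u\,|f'-F'|\le1/\Delta$ on $I$.

Each $f_s$ is entire. The representation $f_s(z^2)=\langle e^{-(z-\sqrt s\cos\phi)^2-s\sin^2\phi}\rangle$ shows that

$$
|f_s(z^2)|\le e^{(\Im z)^2}f_s\big((\Re z)^2\big).
$$

Every complex $u$ with $|u-\bar u|\le3\Delta$ has a square root $z$ with $\Re z\ge0$. This root satisfies $|z-\sqrt{\bar u}|\le3\Delta/\sqrt{\bar u}\le6/B$. For the frequencies in $F$, both the numerator and the denominator in (9) vary by a bounded factor over $r\ge0$, $|r-\sqrt{\bar u}|\le6/B$. Hence $|F|\le C\inf_IF$ on this disc. In particular,

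$$
\nu/\Delta\le C\inf_If+1/\Delta. \tag{15}
$$

Let $Q$ be the Taylor polynomial of $F$ of degree $D$ at $\bar u$. Cauchy's estimates and (H1) give, on $I$,

$$
|F-Q|+\Delta|F'-Q'|\le CD\,3^{-D}\inf_IF\le C/\Delta .
$$

Therefore $|f-Q|\le C/\Delta$ and $\sqrt u\,|f'-Q'|\le CB/\Delta$.

*Step 2: the estimated risk.* By Bernstein's inequality, with probability at least $1-2(D+1)e^{-D}$, every rounded sum in (7) is within $CD(1+\sqrt\nu)$ of $\int_IQP_j$. On this event, the bounds on $P_j$ and $P_j'$ give

$$
B|\hat f-f|+\sqrt u\,|\hat f'-f'|\le CBD^5(1+\sqrt\nu)/\Delta .
$$

By Cauchy–Schwarz and (15), $(1+\sqrt\nu)\Delta^{-1}\int_I|\delta|\le C(\|\delta\|+B)$. So, for all feasible $h$,

$$
\big|\widehat{\mathcal R}_I(h)-\widehat{\mathcal R}_I(h^\bullet)-\mathcal E(h)\big|\le CBD^5(\|\delta\|+B)\le\tfrac12\mathcal E(h)+A_0, \tag{16}
$$

where $A_0=CB^2D^{10}$. On the same event, the $D+1$ integers in (7) are at most $e^D/3$ in absolute value. Thus $\hat h_I$ lies in a deterministic set of at most $e^{D(D+1)}$ functions.

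*Step 3: the realized loss.* The $k$-th term of $\mathcal L_I(h)-\mathcal L_I(h^\bullet)$ has absolute value at most $w_k|\delta(U_k)|(2B+2|\xi_k|)$. For fixed $h$, the terms truncated to $|\xi_k|\le B$ are bounded by $4B^2$ and have total variance at most $16B^2\|\delta\|^2$. Uniformly in $h$, the remaining terms sum in absolute value to at most

$$
\Omega=4\sum_kw_k|\xi_k|^2\mathbf 1\{U_k\in I,\ |\xi_k|>B\},\qquad \mathbb E\Omega\le4e^{-D/2}.
$$

Apply Bernstein's inequality with $t=4D^2$ to each of the at most $e^{3D^2}$ functions from Step 2 and (H3). Apply Markov's inequality to $\Omega$. After enlarging the constant in $A_0$, we obtain an event of probability at least $1-Ce^{-D/2}$ on which (16) holds and

$$
\big|\mathcal L_I(h)-\mathcal L_I(h^\bullet)-\mathcal E(h)\big|\le\tfrac12\mathcal E(h)+A_0,\qquad h\in\{\tilde h,\hat h_I\}. \tag{17}
$$

*Step 4: the test.* Work on this event. Let $A=B^2D^{11}$, which is at least $17A_0$ for large $D$. Since $\hat h_I$ minimizes $\widehat{\mathcal R}_I$, (16) gives $\mathcal E(\hat h_I)\le2A_0$. Then (17) gives $\mathcal L_I(\hat h_I)\le\mathcal L_I(h^\bullet)+4A_0$.

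By (16), the left side of (8) lies between $\frac12\mathcal E(\tilde h)-A_0$ and $\frac32\mathcal E(\tilde h)+2A_0$.

- If (8) holds, then $\mathcal E(\tilde h)\ge10A_0$. By (17), $\mathcal L_I(\tilde h)\ge\mathcal L_I(h^\bullet)+4A_0\ge\mathcal L_I(\hat h_I)$.
- If (8) fails, then $\mathcal E(\tilde h)\le2(A+A_0)$. By (17), $\mathcal L_I(\tilde h)\le\mathcal L_I(h^\bullet)+4A$.

In both cases, $\mathcal L_I(h^+)\le\min\{\mathcal L_I(\tilde h),\ \mathcal L_I(h^\bullet)+4A\}$.

Off the event, the losses of two feasible functions differ by at most $4B^2\mu+\Omega$, where $\mu=\sum_kw_k\mathbf 1\{U_k\in I\}$. Since $\mathbb E\mu^2\le(\nu+1)^2$, Cauchy–Schwarz and (H1) bound the expected contribution by $CB^2e^{-D/8}$. Together with (14), this proves (12) and (13). ∎

Before the third lemma, we record some consequences of $R\le L^{90}$. Call a frequency *weak* if $s_k\le L/4$, and let $f_{\rm w}$ be the weak part of $f$. The other frequencies have total weight at most $2M$. The weak ones satisfy $\sum w_ks_k\le LM$, and $f_{s_k}(u)\le e^{-u/5}$ for $u\ge a_-$. Thus (10) gives

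$$
|f_{\rm w}-b|+|f_{\rm w}+f_{\rm w}'|\le e^{-u/6},\qquad u\ge a_-. \tag{18}
$$

Since $e^{m-1}\le b(a_-)\le e^m$ and $b(a_+)\le e^{-m}$, it follows that

$$
\nu([a_-,\infty))\le e^m+1+2M,\qquad \nu([a_+,\infty))\le1+2M. \tag{19}
$$

Everywhere, $f\ge(T-2M)e^{-1-u}\ge b/3$ and $0\le f+f'\le2M$. By (2),

$$
\mathcal R_{[0,a_-)}(1)-\mathcal R_{[0,a_-)}(h^\circ)\le\int_0^{a_-}\frac{(f+f')^2}{f}\,u\,du\le\frac{12M^2L}{b(a_-)}\le1. \tag{20}
$$

As $\mathcal R_{[0,a_-)}(h^\circ)\le R$, we also obtain

$$
\sum_kw_ks_k\Pr(U_k<a_-)=\mathcal R_{[0,a_-)}(1)\le R+1. \tag{21}
$$

**Lemma 3.** *If $R\le L^{5/2}$, then*

$$
\mathbb E\mathcal L_J(h^{(0)})\le\mathcal R_J(h^\circ)+C\psi(R),\qquad a_+f(a_+)\le1+C\kappa(1+R).
$$

*Proof of Lemma 3:*

*Step 1: the density near $J$.* Call a frequency *near* if $|\sqrt{s_k}-\sqrt L|\le4\sqrt\ell$. Let $f_{\rm n}$ be the near part of $f$, and put $\bar f=b+f_{\rm n}$.

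Suppose $|u-L|\le\sqrt{\ell L}$, so that $|\sqrt u-\sqrt L|\le\sqrt\ell$. A frequency that is neither weak nor near has $|\zeta_k|\ge3\sqrt\ell$, so $f_{s_k}$ and $|f'_{s_k}|$ are at most $L^{-9}$. These frequencies have total weight at most $CL^{5/2}$. For near frequencies, use $f_s'/f_s=-1+\sqrt{s/u}\,(I_1/I_0)(2\sqrt{su})$. Together with (18), this gives

$$
|f-\bar f|+|f'-\bar f'|\le L^{-6},\qquad |f_{\rm n}'|\le\kappa f_{\rm n},\qquad\text{for }|u-L|\le\sqrt{\ell L}. \tag{22}
$$

Set

$$
d=f_{\rm n}(a_+),\qquad\lambda=\frac d\kappa,\qquad p_\pm=\int_0^{\sqrt L/6}f_{\rm n}(a_\pm\pm t)\,dt .
$$

By (22), $f_{\rm n}=d\,(1+O(\kappa m))$ on $J$. Moreover,

$$
\lambda\le Cp_-,\qquad Lp_-\le C(1+R),\qquad Ld^2\le Cp_-p_+. \tag{23}
$$

The first inequality follows from (22), because $\sqrt L/6\ge1/\kappa$. The second follows from (21).

For the third, note that $\sqrt{a_\pm\pm t}=\sqrt L\pm t/(2\sqrt L)+O(m/\sqrt L)$ for $0\le t\le\sqrt L/6$. By (9), every near frequency then satisfies $f_s(a_--t)f_s(a_++t)\ge f_s(a_+)^2/C$. Take square roots, sum with the weights $w_k$, integrate in $t$, and apply Cauchy–Schwarz.

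Now (23) gives $Ld\le C\kappa(1+R)$. With (22), this proves the second assertion of the lemma.

*Step 2: reduction to the accuracy of $\hat d$.* Write $h_{[t]}=b/(b+t)$. The substitution $v=b(u)$ and partial fractions give, with $0\log0=0$,

$$
\int_{\mathbb R}(h_{[t_1]}-h_{[t_2]})\,du=\log\frac{t_2}{t_1},\qquad 
\int_{\mathbb R}(h_{[t]}-h_{[d]})^2(b+d)\,du=t-d+d\log\frac dt. \tag{24}
$$

Let $\hat d_k$ be $\hat d$ computed without the $k$-th term of $W$. It is independent of $Z_k$, and it equals $\hat d$ when $U_k\in J$. Define $\check c$ as in (6), with $W-1$ in place of $W$. Put $y=\max(\check c^{\,2},1/L)$ and $\check d=\kappa y$. Then $\check d\le\hat d_k\le\hat d$.

Apply (2) to each frequency, conditionally on the others. Since $f_s+f_s'\ge0$, replacing $h_{[\hat d_k]}$ by $h_{[\hat d]}$ lowers the integrand by at most $2(h_{[\check d]}-h_{[\hat d]})(f_{s_k}+f'_{s_k})u$. On $J$, we have $f+f'\le Cd+L^{-6}$. Summing over $k$ and using (24),

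$$
\mathbb E\mathcal L_J(h^{(0)})\le\mathbb E\,\mathcal R_J(h_{[\hat d]})+CLd\;\mathbb E\log(\hat d/\check d)+1 .
$$

Here $\mathcal R_J(h_{[\hat d]})$ is the functional (2) evaluated at the random function $h_{[\hat d]}$.

By (2) and (22), every attenuation satisfies

$$
\mathcal R_J(h)-\mathcal R_J(h^\circ)\le1+\int_J(h+\bar f'/\bar f)^2\,u\bar f\,du .
$$

On $J$, we have $h_{[d]}\bar f+\bar f'=h_{[d]}(f_{\rm n}-d)+f_{\rm n}'=O(\kappa md)$. So the last integral is at most $Cm^4d$ for $h=h_{[d]}$. For $h=h_{[\hat d]}$, use $(x_1+x_2)^2\le2x_1^2+2x_2^2$, the bound $\bar f\le2(b+d)$, and (24). Since $\hat d\le\kappa\hat c^{\,2}+1/L$, we obtain

$$
\mathbb E\mathcal L_J(h^{(0)})-\mathcal R_J(h^\circ)\le C+Cm^4d+CL\kappa\,\mathbb E\Gamma,\qquad 
\Gamma=\hat c^{\,2}-\lambda+\lambda\log\frac\lambda y. \tag{25}
$$

*Step 3: the accuracy of $\hat c$.* We claim that

$$
\mathbb E\Gamma\le C\sqrt\ell\,\min(\lambda,\sqrt\lambda)+\frac{C\lambda\ell}{1+p_+}+\frac C{L^2}. \tag{26}
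$$

Let $\lambda'=\lambda+L^{-4}$. By (22) and $w_k\le1$, for $0\le x\le2\ell$,

$$
\lambda(1-e^{-x})\le\mathbb EW(x)\le\lambda'(e^x-1),\qquad \operatorname{Var}W(x)\le\mathbb EW(x). \tag{27}
$$

Let $\mathcal A=\{W(\sqrt\ell)<2\}$. Since $\mathbb EW(\sqrt\ell)\ge p_+$, Chebyshev's inequality gives $\Pr(\mathcal A)\le C/(1+p_+)$. Off $\mathcal A$, we have $\check c\ge e^{1-\sqrt\ell}$. Hence

$$
\log(1/y)\le2\sqrt\ell+\ell\,\mathbf 1_{\mathcal A}. \tag{28}
$$

Suppose first that $\lambda\le1$. For $1/L\le c<1$, Markov's inequality and (27) give $\Pr(\hat c>c)\le e\lambda'/c$. If $\hat c>1$, then $\hat c\le W(1)$. Thus

$$
\mathbb E\hat c^{\,2}\le L^{-2}+2e\lambda'+\mathbb EW(1)^2\le C\lambda+CL^{-2}.
$$

Since $\Gamma\le\hat c^{\,2}+\lambda\log(1/y)$, (26) follows from (28).

Suppose next that $\lambda>1$, and let $z=\sqrt\lambda$. Monotonicity of $W$ gives

$$
\min\{z,W(1/z)\}-1\le\hat c\le\max\{z,W(1/z)\}.
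$$

Also $\hat c-2\le\check c\le\hat c$, because $W(1/(c-1))-1\ge c-1$ whenever $2\le c<\hat c$.

By (27), $W(1/z)$ has mean $z+O(1)$ and variance $O(z)$. Therefore $\mathbb E\hat c\le Cz$ and $\mathbb E(\check c-z)^2\le Cz$. Bernstein's inequality gives $\Pr(\check c<z/2)\le Ce^{-z/C}$.

On $\{\check c\ge z/2\}$, use $t^2-1-2\log t\le C(t-1)^2$ for $t\ge1/2$. It yields $\Gamma\le4\hat c+C(\check c-z)^2$.

On the complement, $\hat c\le z/2+2$. So (28) yields $\Gamma\le6+\lambda(\log\lambda+2\sqrt\ell+\ell\mathbf 1_{\mathcal A})$. Taking expectations proves (26).

*Step 4: conclusion.* By (23) and $R\le L^{5/2}$,

$$
m^4d\le Cm^4\kappa(1+R)/L\le C\sqrt{1+R}.
$$

Multiply (26) by $L\kappa=6\sqrt{L\ell}$. The last term becomes $O(1)$. By (23), the first two become at most

$$
C\ell\sqrt{L\lambda}+\frac{C\ell Ld}{1+p_+}\le C\ell\sqrt{Lp_-}\le C\ell\sqrt{1+R}.
$$

If $R\ge\sqrt L$, then $\ell\le2\log R$, and this is at most $C\psi(R)$. If $R<\sqrt L$, bound the same two terms instead by $CL\kappa\lambda\ell\le C\kappa\ell(1+R)\le C\sqrt{1+R}$. Substituting into (25) completes the proof. ∎

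*Proof of Theorem 2:* We first check the hypotheses of Lemma 2. Note that $\hat c\le1+W(\infty)\le1+T$.

- *Pass 3, for every signal.* (H1) holds because $\nu(I)\le T$. (H2) holds because $\Delta\le T$ and $f^B\le T(1+B^2)e^{-B^2}$. A pool meets at most two earlier pools. Its input is determined by the integer $L\hat d$, the integers in (7) for those two pools, and their two test outcomes. There are at most $e^{Cm^2L}\le e^{D^2}$ possibilities, which gives (H3).

- *Pass 1, when $R\le L^{90}$.* (H1) follows from (19). (H2) follows from $\Delta\le2$ and $f^B\le(1+4L)T^{-3}$. By (19) and Markov's inequality, $\hat c\le e^D$ with probability at least $1-e^{-D/2}$. The integer $L\hat d$ is then at most $e^{D^2}$, which gives (H3).

- *Pass 2, when $R\le L^{90}$.* (H1) follows from (19). The input is zero, so (H3) holds. In these pools $u\le CL^{60}$ and $\Delta\le CL^{30}$. Also $f^B\le2M(1+m^2)e^{-m^2}+(1+4u)f_{\rm w}$, and $f_{\rm w}\le2e^{-m}$ by (18). This gives (H2).

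In each pass, the error terms of (12) sum to $O(1)$ over all pools. Put $K=R^{1/3}$.

*Case 1: $R>L^{90}$.* Apply (13) to the first $\lceil2BK\rceil$ pools of pass 3, and (12) to the rest. These first pools exist because $K\le T^{1/3}$. They cover an interval $[0,a)$ with $\sqrt a\ge2K\ge r_++L^{30}+1$, beyond which the input of pass 3 is zero. With Lemma 1(b),

$$
\mathrm{MSE}_{\rm csw}\le\mathcal R(h_a^\circ)+CL^{14}K\le R+CL^{14}R^{1/3}\le R+C\sqrt R .
$$

*Case 2: $R\le L^{90}$.* Apply (12) throughout pass 3. It remains to bound the MSE after passes 1 and 2.

Below $J$, use (20). On $J$, if $R\le L^{5/2}$, use (12) and Lemma 3. If $R>L^{5/2}$, use (13) on the $2m$ pools of pass 1, at a total cost of $CLm^{23}\le C\sqrt R$. In either case, the expected loss on $[0,a_+)$ is at most $\mathcal R_{[0,a_+)}(h^\circ)+C\psi(R)$.

If $R\ge\sqrt L$, apply (13) to the first $\lceil mK\rceil$ pools of pass 2, and (12) to the rest. The cost is $Cm^{14}R^{1/3}\le C\sqrt R$. Thus $\mathrm{MSE}_{\rm csw}\le\mathcal R(h_a^\circ)+C\psi(R)$ for some $a$ with $\sqrt a\ge\sqrt L+K$. Lemma 1(b) gives $\mathcal R(h^\circ_a)\le R+CR^{1/3}$, as required.

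If $R<\sqrt L$, apply (12) throughout pass 2. Then $\mathrm{MSE}_{\rm csw}\le\mathcal R(h^\circ_{a_+})+C\psi(R)$. By Lemma 1(a), Lemma 3 and (19),

$$
\mathcal R(h^\circ_{a_+})\le R+C+C\kappa(1+R)\le R+C\sqrt{1+R}.
$$

This completes the proof. ∎

## Appendix B: Proof of Theorem 3

Let there be $n$ frequencies, with $n$ large, and put $L=\log n$ and $\ell=\log L$. Let $\hat\eta$ be the assumed estimator. At $X=0$ we have $R=0$, so $\mathbb E_0\|\hat\eta\|^2\le\Psi(0)$.

Consider the signals with one nonzero entry, $\eta_k=\sqrt L\,e^{i\phi}$. They share the same value of $R$, and the zero estimator shows that $R\le L$. Put $t_1=L+\ell/2$ and $t_2=L+\ell$. Hard thresholding of $U_k$ at $t_1$ gives

$$
R\le L\int_0^{t_1}f_L+1+n(t_1+1)e^{-t_1}\le L\int_0^{t_1}f_L+C\sqrt L. \tag{29}
$$

Now average the MSE of $\hat\eta$ over uniform $k$ and $\phi$. Keep only the $k$-th coordinate on the event $\{U_k\le t_2\}$, and use $|\hat\eta_k-\eta_k|^2\ge L-2\sqrt L\,|\hat\eta_k|$. Averaged over $\phi$, the likelihood ratio with respect to $X=0$ is $e^{U_k}f_L(U_k)$. So the average MSE is at least $L\int_0^{t_2}f_L-2\sqrt L\,A$, where

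$$
A=\frac1n\sum_k\mathbb E_0\Big[|\hat\eta_k|\,e^{U_k}f_L(U_k)\mathbf 1\{U_k\le t_2\}\Big]
\le\Big(\frac{\Psi(0)}n\int_0^{t_2}e^uf_L(u)^2\,du\Big)^{1/2}
$$

by Cauchy–Schwarz. By (9), $f_L\le C/\sqrt L$ everywhere. Since $e^{t_2}=nL$, we get $A\le C\sqrt{\Psi(0)}$.

Again by (9), $f_L\ge1/(C\sqrt L)$ on $[t_1,t_2]$. Subtracting (29) gives

$$
\Psi(L)\ge\Psi(R)\ge\frac{\sqrt L\,\log L}{C}-C\big(1+\sqrt{\Psi(0)}\big)\sqrt L .
$$

This proves the claim at the points $L=\log n$. Their gaps tend to zero and $\Psi$ is nondecreasing, so it holds for all large arguments. ∎
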